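# Scalable Cooperative Learning Requires Major-Minor Mean Field Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field control (M3FC) scales cooperative multi-agent reinforcement learning (MARL) by assuming that all but a few agents are interchangeable. We prove that scalable learning forces this structure. Let $N$ agents affect the reward and the environment in an arbitrary way, and suppose that the learner is not told which agent has which role. If it can estimate the model or the critic from $D\le cN$ nats of feedback, then that object is close to a major-minor one with at most about $D/\log(N/D)$ major agents. No regularity is assumed, and the bound is asymptotically exact. Among Lipschitz systems, $O(\log N)$ samples suffice exactly for the classes that M3FC approximates with boundedly many major agents. For policy learning, we show that on every noisy system of bounded total influence, no learner with $T$ samples substantially outperforms M3FC with $O(\sqrt T)$ major agents. Under the usual $1/N$ scaling of minor agents, but without any symmetry, the M3FC value is asymptotically the best attainable value for all budgets $\log N\ll T\ll N^2$.

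## 1 Introduction

The joint state-action space of a cooperative team grows exponentially with the number of agents $N$. Every scalable MARL method therefore relies on structure. This paper asks which structure is *necessary* if the amount of data is to grow more slowly than $N$.

**Mean fields as a modelling assumption.** Mean field control (MFC) assumes that agents matter only through their empirical distribution. Cui et al. (2024) added a few *major* agents that are tracked individually. They proved approximation theorems for the resulting M3FC model and proposed an algorithm that learns on the finite system. They present M3FC as a tractable subclass of general MARL, and argue informally that it resolves the credit assignment problem.

**Limitations of existing theory.** The known results go from structure to tractability (Table 1). They leave two questions open. Could a quite different class of systems be just as easy to learn? And if the true system is not symmetric, could a learner that treats agents individually do better with the same data?

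| Ref. | Structure | Direction |
|---|---|---|
| Cui et al. (2024); Anand & Karmarkar (2026) | assumed: one distinguished agent, others identical | sufficiency |
| Mondal et al. (2022); Braun et al. (2026); Mekkaoui & Pham (2026) | assumed: known classes or labels | sufficiency |
| Jackson & Lacker (2023) | no symmetry, known convex model | sufficiency |
| this work | derived from learnability | necessity and sufficiency |

*Table 1: The role of structure in mean field approaches to cooperative control.*

**Contribution.** We answer both questions for learners that must discover the agents' roles from data.

1. Any model or critic that can be learned from sublinear feedback is approximately major-minor, with a sharp bound on the number of major agents (Theorem 1). This number determines the sample complexity of credit assignment up to a factor $\log N$ and constant factors in the accuracy (Corollary 1).
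2. Among Lipschitz systems, MFC and M3FC describe exactly the classes with constant and logarithmic sample complexity, respectively (Theorem 2).
3. For policy learning, M3FC bounds the performance of *every* algorithm on *every* system of bounded total influence, with a sharp dependence on the number of samples (Theorem 3, Corollary 2).

## 2 Necessity of Major-Minor Structure

*Notation: Logarithms are natural, and $c,C$ are positive absolute constants. For $V\subseteq[N]$, the groups $\mathrm{Sym}(V)$ and $\mathrm{Alt}(V)$ fix all points of $V^c=[N]\setminus V$. We write $S_N=\mathrm{Sym}([N])$, and $|\cdot|_{TV}$ is half the $\ell_1$ norm.*

### 2.1 Finite-Agent System

Agent $i$ has a state $x^i\in\mathcal X$ and an action $u^i\in\mathcal U$. We put $z^i=(x^i,u^i)\in\mathcal Z$ and $q=|\mathcal Z|$. There is also a global state $y\in\mathcal Y$. These sets are finite, with $|\mathcal U|,|\mathcal Y|\ge2$ and $N>2q$. The mean field is $h(z)=\frac1N\sum_i\delta_{z^i}$. From a fixed $y_0$ and i.i.d. initial states, the system evolves by

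$$
y_{t+1}\sim F(\cdot\mid y_t,z_t),\qquad
x^i_{t+1}\sim p(\cdot\mid z^i_t,y_t,y_{t+1},h(z_t))\ \text{ independently over } i. \tag{1}
$$

A policy $\pi$ chooses the joint action from the entire history, possibly at random. For $r:\mathcal Y\to[0,1]$ and $\gamma\in(0,1)$, let

$$
J(\pi,F)=\mathbb E\sum_{t\ge0}\gamma^t r(y_{t+1}),\qquad J^*(F)=\sup_\pi J(\pi,F),\qquad H=\frac1{1-\gamma}.
$$

The **response** $F$ is an arbitrary kernel from $\mathcal Y\times\mathcal Z^N$ to $\mathcal Y$. Any team reward in $[0,1]$ can be represented by a Bernoulli component of $y$. Everything except $F$ is known, so learning $F$ is the credit assignment problem. Known differences between agents are recorded in their states.

A **query** submits $(y,z)$ and receives a sample from $F(\cdot\mid y,z)$. Queries may be adaptive. They can simulate trajectories of (1), so our lower bounds also cover online learning.

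### 2.2 Major-Minor Reduction

For a function $f$ on $\mathcal Y\times\mathcal Z^N$ and $\sigma\in S_N$, define $(\sigma f)(y,z)=f(y,z\circ\sigma)$. This is a left action, under which agent $\sigma(i)$ takes over role $i$. Running a policy on $\sigma F$ is equivalent to running a relabelled policy on $F$, so $J^*(\sigma F)=J^*(F)$. For $M\subseteq[N]$, put

$$
f_M=\mathbb E_\tau[\tau f],\qquad \tau\text{ uniform in }\mathrm{Sym}(M^c).
$$

Then $f_M$ depends only on $(y,z^M,h(z))$. With response $F_M$, system (1) is a finite M3FC system with major state $(y,x^M)$ and a state-action mean field (cf. Cui et al., 2024, Remark 1). By symmetry it has an optimal **M3FC policy**, which maps the major state and the empirical state distribution to major actions and a state-action distribution.

A seminorm is *invariant* if $\|\sigma f\|=\|f\|$ for all $\sigma$. For responses we use

$$
\|F\|_\infty=\max_{y,z}|F(\cdot\mid y,z)|_{TV},\qquad \|F\|_\rho=\mathbb E_{(y,z)\sim\rho}|F(\cdot\mid y,z)|_{TV},
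$$

where $\rho$ is any distribution that is exchangeable in $z$. The **major number** of $f$ is

$$
k_\varepsilon(f)=\min\{|M|:\|f-f_M\|\le\varepsilon\}.
$$

### 2.3 Learnability Implies Few Major Agents

In our lower bounds, the learner knows the system up to a uniformly random relabelling $\sigma$. The bounds therefore apply to any algorithm that succeeds on a class closed under relabelling. They also apply, instance by instance, to any algorithm that treats agent indices symmetrically.

A learner has **feedback $b$** if its output is determined by its internal randomness, which is independent of $\sigma$, and by a record that takes at most $e^b$ values. Thus $T$ queries give $b=T\log|\mathcal Y|$.

**Theorem 1.** *Let $f$ be any vector-valued function on $\mathcal Y\times\mathcal Z^N$, and let $\|\cdot\|$ be any invariant seminorm. Suppose that a learner with feedback $b$ outputs $\hat f$ with $\mathbb P(\|\hat f-\sigma f\|\le\varepsilon)\ge1/2$. Put $D=b+\log2$ and $k=k_{C\varepsilon}(f)$. If $D\le cN$, then*

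$$
k\le\frac{D}{\log(N/D)}.
$$

*In all cases $D\ge c\,k\log(eN/k)$, where the right side is zero for $k=0$.*

The factor $C$ depends neither on $N$ nor on $b$. So $o(N)$ feedback forces $o(N)$ major agents, $O(\log N)$ feedback forces $O(1)$ major agents, and $o(\log N)$ feedback forces none.

**Remark 1.** The theorem does not use the dynamics (1). It applies to the optimal action-value function $Q^*$ of any $N$-agent Markov decision process, and $b$ may also be the memory needed to store the learned critic. In the supremum norm, a greedy policy for $Q^*_M$ is an M3FC policy. It is $2CH\varepsilon$-optimal from every state (Singh & Yee, 1994).

The proof uses the following fact about large sets of permutations. Appendix A compares it with earlier results of this kind.

**Proposition 1.** *There are absolute constants $c>0$ and $C_0\in\mathbb N$ with the following property. If $0<D\le cN$ and $A\subseteq S_N$ has $|A|\ge e^{-D}N!$, then $(A^{-1}A)^{C_0}\supseteq\mathrm{Alt}(M^c)$ for some $M$ with $|M|\le D/\log(N/D)$.*

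Theorem 1 has a converse, again without assumptions on $F$. Let $T_\varepsilon(F)$ be the least number of queries with which a learner that knows $F$ estimates $\sigma F$ within $\varepsilon$ in $\|\cdot\|_\rho$, with probability at least $1/2$.

**Corollary 1.** *For every $F$, every exchangeable $\rho$ and every $\varepsilon\in(0,1)$, with major numbers taken in $\|\cdot\|_\rho$,*

$$
T_\varepsilon(F)+1\ \ge\ \frac{c\,k_{C\varepsilon}(F)}{\log|\mathcal Y|}\log\frac{eN}{k_{C\varepsilon}(F)},
\qquad
T_{4\varepsilon}(F)\ \le\ \frac{7\,k_\varepsilon(F)\log N}{\varepsilon^2}.
$$

## 3 Optimality of Major-Minor Learning

We now turn to learners that have no prior knowledge of $F$, and then to policies. Define

$$
\partial_iF(y,z)=\max_{z'}|F(\cdot\mid y,z)-F(\cdot\mid y,z')|_{TV},\qquad w_i=\max_{y,z}\partial_iF(y,z),
$$

where $z'$ ranges over configurations that agree with $z$ outside coordinate $i$. Throughout, $L\ge1$.

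### 3.1 Logarithmic Sample Complexity

**Assumption 1** (bounded sensitivity). $\sum_i\partial_iF(y,z)\le L$ for all $(y,z)$.

This Lipschitz condition involves no symmetry, and the influential agents may change with the state. It implies that $F_M$ is Lipschitz in the mean field (Lemma E.1), as assumed by Cui et al. (2024).

**Algorithm 1** (parameters $L$, $\varepsilon\in(0,1)$ and integers $k,K,n$).

1. Put $\xi=\varepsilon/(4Lq)$. Fix a finite set $\mathcal N$ of distributions on $\mathcal Z$ with all entries at least $\xi/(4q)$, and a map $h\mapsto\nu(h)\in\mathcal N$ with $\|h-\nu(h)\|_1\le\xi$.
2. For each $y\in\mathcal Y$ and $\nu\in\mathcal N$, make a batch of $n$ independent queries $(y,z')$ with $z'\sim\nu^{\otimes N}$.
3. For each $S$ with $|S|\le k+K$, let $\hat F_S(\cdot\mid y,z)$ be the empirical law of those answers in batch $(y,\nu(h(z)))$ whose query agrees with $z$ on $S$. Use the uniform law if there are none.
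4. Among the sets $M'$ with $|M'|\le K$, let $\hat M$ minimize $\max_{|M''|\le k}\|\hat F_{M'}-\hat F_{M'\cup M''}\|_\infty$.
5. Return the M3FC model $\hat F=\hat F_{\hat M}$ and an optimal M3FC policy for it. Execute this policy after one uniformly random relabelling of the agents outside $\hat M$.

Fix $\mathcal X,\mathcal U,\mathcal Y$ and $L$. For each $N$, let $\mathcal C_N$ be a class of responses that satisfy Assumption 1, closed under relabelling. Let $T_\varepsilon(\mathcal C_N)$ be the least number of queries needed to estimate every member within $\varepsilon$ in $\|\cdot\|_\infty$, with probability at least $2/3$. Let $k_\varepsilon(\mathcal C_N)$ be the largest major number of a member in this norm.

**Theorem 2.** *As $N\to\infty$:*

1. *$T_\varepsilon(\mathcal C_N)=O(\log N)$ for all $\varepsilon>0$ if and only if $k_\varepsilon(\mathcal C_N)=O(1)$ for all $\varepsilon>0$.*
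2. *The following are equivalent, each being required for all $\varepsilon>0$: (a) $T_\varepsilon(\mathcal C_N)=o(\log N)$; (b) $T_\varepsilon(\mathcal C_N)=O(1)$; (c) $k_\varepsilon(\mathcal C_N)=0$ for all large $N$.*

*Algorithm 1 attains both upper bounds.*

**Remark 2.** The same characterization holds for reward-free learning (cf. Jin et al., 2020). Here the learner first queries, and must then return an $\varepsilon$-optimal policy for every initial state and all rewards $r_t(y_t,z_t,y_{t+1})\in[0,1]$. Appendix E shows that this task is equivalent to estimating $F$.

### 3.2 Policy Learning

For a single reward, a learner might find a good policy without estimating the model. The next theorem shows that it still cannot outperform M3FC. Put

$$
v(M)=\sum_{i\notin M}w_i^2,\qquad \kappa=\min_{y,z,y'}F(y'\mid y,z).
$$

Let $V_T(F)$ be the supremum of $\mathbb E\,J(\hat\pi,\sigma F)$ over all learners that know $F$, make $T$ queries to $\sigma F$, and output an arbitrary joint policy $\hat\pi$.

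**Assumption 2** (bounded total influence). $\sum_iw_i\le L$.

This implies Assumption 1. It also gives $v(M)\le L^2/k$ when $M$ consists of the $k$ most influential agents.

**Theorem 3.**

1. *For every $F$, $M$ and $T$,*
$$
V_T(F)\le J^*(F_M)+H^2\sqrt{2v(M)\,(|\mathcal Y|+I)},\qquad I=\min\Big\{T\log|\mathcal Y|,\ \frac{8Tv(M)}{\kappa}\Big\},
$$
*where the second entry of the minimum is omitted if $\kappa=0$.*
2. *Let Assumption 2 hold, and fix $k\ge0$ and $\varepsilon,\delta\in(0,1)$. For large $N$, Algorithm 1 with $K=\lceil2kL/\varepsilon\rceil$ and $O(\log N)$ queries returns, with probability at least $1-\delta$, a policy whose value is at least*
$$
\max_{|M|\le k}\Big[J^*(F_M)-H^2\Big(12\varepsilon+3\sqrt{2v(M)|\mathcal Y|}\Big)\Big].
$$
*The implied constant and the threshold for $N$ depend only on $k,\varepsilon,\delta,L,q,|\mathcal Y|$.*

**Corollary 2.** *Fix the spaces, $\gamma$, $L$ and a positive lower bound on $\kappa$.*

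1. *Under Assumption 2, suppose that $V_T(F)\ge J^*(F)-\varepsilon$. Then an M3FC policy with $O(\varepsilon^{-2}+\sqrt T/\varepsilon)$ major agents, executed after randomly relabelling the minor agents, is $3\varepsilon$-optimal for $F$.*
2. *Suppose that $|M|=O(1)$ and $w_i\le L/N$ for all $i\notin M$. If $T/\log N\to\infty$ and $T/N^2\to0$, then*
$$
V_T(F)=J^*(F_M)+o(1).
$$
*Algorithm 1 attains this value without knowing $F$ or $M$.*

In the second statement $F$ may be far from symmetric, and $J^*(F)$ may be much larger than $J^*(F_M)$. No learner can recover a fixed part of that difference from $o(N^2)$ samples.

## 4 Examples

In these examples $\mathcal X$ is a singleton, and $y'$ denotes the next global state.

**Theorem 1 is sharp.** Let $u^i\in\{0,1\}$ and $y'=u^1\oplus\dots\oplus u^k$ with $1\le k\le N/2$. If $|M|<k$, then $M^c$ contains both a relevant and an irrelevant agent, and swapping them can flip $y'$. Hence $k_\varepsilon(F)=k$ in $\|\cdot\|_\infty$ for $\varepsilon<1/2$. By a union bound, $\lceil\log_2\binom Nk\rceil+1$ uniform queries identify the relevant set with probability at least $1/2$. For $k=o(N)$, this gives $D/\log(N/D)=(1+o(1))k$.

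**Theorem 2 needs regularity.** Let $y'=1$ exactly when agent 1 is the only agent that plays 1. There is one major agent, but finding it takes $\Omega(N)$ queries.

**The threshold $N^2$ is sharp.** Let $u^i,y\in\{\pm1\}$ and $r(y)=\mathbf 1_{y=1}$. For signs $\theta_i$ that sum to zero, set

$$
F(1\mid u)=\frac12+\frac1{4N}\sum_i\theta_iu^i.
$$

Then $w_i=1/(2N)$, $J^*(F_\emptyset)=H/2$ and $J^*(F)=3H/4$. Under uniform queries, the products $y'u^i$ are i.i.d. across queries, with mean $\theta_i/(2N)$. Their majority vote has correlation at least $c\min\{1,\sqrt T/N\}$ with $\theta_i$. Playing these votes gives

$$
V_T(F)-J^*(F_\emptyset)\ge c'H\min\{1,\sqrt T/N\}
$$

for an absolute $c'>0$. For fixed $\gamma$, this matches Theorem 3 throughout $N\le T\le N^2$.

## 5 Conclusion and Discussion

When roles must be learned from team feedback, major-minor structure is a consequence of scalability. Under bounded total influence, M3FC also bounds the return of every learner on systems that lack this structure.

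The results have limits. The spaces are finite, and the constants in Proposition 1 are not optimized. Algorithm 1 is statistical in nature: its sample size is exponential in $k+K$, and it enumerates $N^{O(k+K)}$ sets. The query bounds concern a known, common local kernel. Hidden differences in local dynamics can reveal order $N$ bits per step, and Theorem 1 then constrains only what the learner reads or stores. We do not know the best analogue of Theorem 3 under Assumption 1 alone.

## References

- Anand, E., Hoffmann, R., Liaw, S., Wierman, A. (2026). Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196.
- Anand, E., Karmarkar, I. (2026). Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759.
- Blais, E., Weinstein, A., Yoshida, Y. (2012). Partially symmetric functions are efficiently isomorphism-testable. *FOCS*.
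- Braun, C. S., Sanjari, S., Saldi, N., Blohm, G., Yüksel, S. (2026). Mean-field systems with heterogeneous subteams. arXiv:2604.27380.
- Chakraborty, S., Fischer, E., García-Soriano, D., Matsliah, A. (2012). Junto-symmetric functions, hypergraph isomorphism and crunching. *CCC*.
- Clote, P., Kranakis, E. (1991). Boolean functions, invariance groups, and parallel complexity. *SIAM J. Comput.* 20.
- Cui, K., Fabian, C., Tahir, A., Koeppl, H. (2024). Major-minor mean field multi-agent reinforcement learning. *ICML*. arXiv:2303.10665.
- Hanneke, S., Meng, Q., Moran, S., Shaeiri, A. (2026). An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.
- Helfgott, H. A., Seress, Á. (2014). On the diameter of permutation groups. *Ann. of Math.* 179.
- Jackson, J., Lacker, D. (2023). Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.
- Jin, C., Krishnamurthy, A., Simchowitz, M., Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
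- Kearns, M., Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Mach. Learn.* 49.
- Keevash, P., Lifshitz, N. (2023). Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030.
- Kuba, J. G., et al. (2021). Settling the variance of multi-agent policy gradients. *NeurIPS*.
- Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.
- Mekkaoui, S., Pham, H. (2026). Non-exchangeable mean field Markov decision processes with common noise. arXiv:2603.00009.
- Mondal, W. U., Agarwal, M., Aggarwal, V., Ukkusuri, S. V. (2022). On the approximation of cooperative heterogeneous multi-agent reinforcement learning using mean field control. *JMLR* 23.
- Ray-Chaudhuri, D. K., Wilson, R. M. (1975). On $t$-designs. *Osaka J. Math.* 12.
- Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
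- Singh, S., Yee, R. (1994). An upper bound on the loss from approximate optimal-value functions. *Mach. Learn.* 16.
- Wang, J., Lawry, J. (2026). On symmetry for characterizing agent heterogeneity in multi-agent systems. arXiv:2610.18538.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## A Related Work

Besides the works in Table 1, Anand et al. (2026) obtain sample bounds for graphon interactions. Wang & Lawry (2026) describe heterogeneity through symmetry groups, but do not treat sample complexity. Kuba et al. (2021) analyze the variance of particular policy gradient estimators, whereas Theorem 3 applies to all algorithms.

The closest precursor of Theorem 1 is exact rather than approximate. A Boolean function with polynomially many distinct relabellings is symmetric in all but boundedly many variables (Clote & Kranakis, 1991; Chakraborty et al., 2012). Blais et al. (2012) study such functions in property testing. Approximate symmetries do not form a group, so the exact result does not apply to learning.

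Proposition 1 is a Bogolyubov-type lemma. Helfgott & Seress (2014) proved one with an exponent that grows with $N$. Keevash & Lifshitz (2023, Theorem 1.3) obtained the exponent $8j$ at density $\exp(-cN^{1-1/j})$. Their theorem would already give Theorem 1 in that range, with constants depending on $j$, and this suffices for Theorem 2. The exponent multiplies the accuracy, so the full range of Theorem 1 needs an absolute exponent. We therefore give a direct proof, which also yields the sharp bound on $|M|$. The conjugation and gluing arguments in it are standard for permutation groups.

The proof of Theorem 3 combines Maurey's (1979) martingale argument, the simulation lemma (Kearns & Singh, 2002) and the information bound on selection bias of Russo & Zou (2016).

## B Proof of Proposition 1

A *line* in $[N]^S$ is obtained by fixing all coordinates but one. We use two known theorems.

**Sauer lemma** (Hanneke et al., 2026, Theorem 2.1). *Let $\mathcal H\subseteq[N]^n$ and $1\le\ell<N$. Let $d$ be the largest size of a set $S\subseteq[n]$ such that the projection $\mathcal H|_S$ contains a nonempty set $P$ that meets every line in either zero or more than $\ell$ points. Then $|\mathcal H|\le\sum_{j\le d}\binom nj(N-\ell)^j\ell^{n-j}$.*

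**Intersection theorem** (Ray-Chaudhuri & Wilson, 1975). *Let $s\le m\le N/2$. A family of $m$-subsets of $[N]$ in which distinct members have at most $s$ different intersection sizes has at most $\binom Ns$ members.*

Put $B=A^{-1}A$. This set is symmetric and contains the identity. It has density at least $e^{-D}$ in every subgroup $E$. Indeed, $A$ has at least this density in some coset $aE$ with $a\in A$, and $a^{-1}(A\cap aE)\subseteq B\cap E$.

We prove the claim for $c\le10^{-9}$ and $N\ge N_0$, where $N_0$ is absolute. For $N<N_0$, requiring also $c\le1/(2N_0)$ makes the density of $A$ exceed $1/2$, so that $B=S_N$.

**Lemma B.1.** *If $\mathrm{Alt}(U),\mathrm{Alt}(V)\subseteq B^j$ and $|U\cap V|\ge\lambda N\ge6$, then $\mathrm{Alt}(U\cup V)\subseteq B^{O(j/\lambda)}$.*

*Proof.* An even permutation of $U\cup V$ is a product of at most $N$ three-cycles. Hence it is a product of $O(1/\lambda)$ even permutations with supports of size at most $\lambda N$. Let $\tau$ be one of these. Choose $g\in\mathrm{Sym}(U)$ that maps $U\cap\operatorname{supp}\tau$ into $U\cap V$. After composing with a transposition inside $U\cap V$ if necessary, $g$ is even. Then $g\tau g^{-1}\in\mathrm{Alt}(V)$, so $\tau\in B^{3j}$. ∎

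**Step 1: $B$ induces every permutation of a set of linear size.** Let $n=\lfloor N/20\rfloor$, $\ell=\lfloor N/2\rfloor$ and $\mathcal H=\{a|_{[n]}:a\in A\}$. Since $D<n/16$,

$$
|\mathcal H|\ge\frac{|A|}{(N-n)!}\ge e^{-D}(0.95N)^n>e^{-n/8}N^n.
$$

If $d\le n/4$ in the Sauer lemma, then Hoeffding's inequality would give

$$
|\mathcal H|/N^n\le\mathbb P\big(\mathrm{Bin}(n,1-\ell/N)\le n/4\big)\le e^{-n/8}.
$$

So there are $S$ with $|S|>n/4\ge N/100$ and a nonempty $P\subseteq\mathcal H|_S$ such that every line meeting $P$ contains more than $N/2$ points of $P$.

Let $\phi\in\mathrm{Sym}(S)$. The set $P'=\{x\circ\phi:x\in P\}$ has the same property. Choose $x\in P$ and $x'\in P'$ at minimal Hamming distance, and suppose that $x_i\ne x'_i$. Each of the two points admits more than $N/2$ values in coordinate $i$ without leaving its set. Moving both to a common value reduces their distance, a contradiction.

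Hence $P\cap P'\ne\emptyset$. This gives $a,a'\in A$ with $a'=a\circ\phi$ on $S$, so $a^{-1}a'\in B$ agrees with $\phi$ on $S$.

**Step 2: $\mathrm{Alt}(S)\subseteq B^{48}$.** Let $E$ be generated by $m=\lfloor|S|/2\rfloor$ disjoint transpositions in $S$. The density of $B$ in $E$ exceeds $2e^{-m/8}$. By Hoeffding's inequality, $B$ contains a product of $t\in[m/4,3m/4]$ of these transpositions. This element is supported in $S$. Conjugating it by the elements from Step 1 shows that $B^3$ contains every product of $t$ disjoint transpositions in $S$.

Consider a product of $2j$ disjoint transpositions in $S$ with $j\le m/4$. Split it into two halves, and multiply both by the same $t-j$ further disjoint transpositions. This is possible because $t+j\le m$. So the product lies in $B^6$.

Every element of $\mathrm{Alt}(S)$ is a product of two involutions of $S$ with equal parity. If both are odd, set aside the last transposition of the first and the first transposition of the second. The product of these two is a product of at most two double transpositions. Each remaining even involution splits into at most three products of the kind just treated. This gives at most eight factors from $B^6$.

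**Step 3: growth to $3N/4$ points.** Suppose that $\mathrm{Alt}(W)\subseteq B^j$ and $|W|=\omega N$ with $1/100\le\omega<3/4$. Put $\lambda=1/20000$. For uniform $g\in S_N$, the variable $|W\cap gW|$ is hypergeometric with mean $\omega^2N$. It deviates from this mean by more than $\lambda N$ with probability at most $2e^{-2\lambda^2N}<e^{-D}$. Therefore some $g\in B$ satisfies

$$
|W\cap gW|\ge\lambda N,\qquad |W\cup gW|\ge(2\omega-\omega^2-\lambda)N\ge1.2\,\omega N.
$$

We have $\mathrm{Alt}(gW)\subseteq B^{j+2}$, so Lemma B.1 applies to $W$ and $gW$. Starting from $S$, at most 24 rounds give $|W|\ge3N/4$ with a bounded exponent.

**Step 4: shrinking the complement.** Let $R=W^c$ have size $m$ with $1\le m\le N/4$. If $R$ is empty, we are done. The family $\{aR:a\in A\}$ has at least $e^{-D}\binom Nm$ members. Put $t=\min_{a,a'\in A}|aR\cap a'R|$. Distinct members have intersection sizes in $\{t,\dots,m-1\}$, so the intersection theorem gives

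$$
e^{-D}\le\binom N{m-t}\Big/\binom Nm\le\Big(\frac m{N-m}\Big)^t.
$$

For a minimizing pair, let $g=a^{-1}a'$. Then $W\cup gW$ has a complement of size $t$, and $|W\cap gW|\ge N/2$. By Lemma B.1, at the cost of a bounded factor in the exponent, we may replace $m$ by

$$
t\le\frac{D}{\log((N-m)/m)}.
$$

One application gives $m\le D/\log3$. Unless $m=0$, we then have $(N-m)/m\ge N\log3/D-1\ge N/D$. A second application gives $m\le D/\log(N/D)$. ∎

## C Proof of Theorem 1

Fix a value of the internal randomness for which the success probability is at least $1/2$. At most $e^b$ outputs are then possible. One of them, say $f'$, is within $\varepsilon$ of $af$ for all $a$ in a set $A\subseteq S_N$ of density at least $e^{-b}/2=e^{-D}$.

Put $\ell(\tau)=\|\tau f-f\|$. Invariance gives

$$
\ell(\tau\tau')\le\ell(\tau)+\ell(\tau'),\qquad \ell(a^{-1}a')=\|a'f-af\|\le2\varepsilon\quad(a,a'\in A).
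$$

Suppose that $D\le cN$. Proposition 1 gives $M$ with $|M|\le D/\log(N/D)\le N/2$ and $\ell\le2C_0\varepsilon$ on $\mathrm{Alt}(M^c)$.

Since $|M^c|>q$, every $z$ is fixed by some transposition in $M^c$. The averages of $\tau f$ over $\mathrm{Alt}(M^c)$ and over $\mathrm{Sym}(M^c)$ therefore coincide. Thus $\|f-f_M\|\le2C_0\varepsilon$, which proves the first claim with $C=2C_0$.

For the second claim, let $k\ge1$. If $D>cN$, use $k\log(eN/k)\le N$. Otherwise $k\le D\le cN$ and $D\ge k\log(N/D)$. Treating $D\le\sqrt{kN}$ and $D>\sqrt{kN}$ separately, we obtain in both cases

$$
D\ge\frac k2\log\frac Nk\ge\frac k4\log\frac{eN}k.\qquad∎
$$

## D Proof of Corollary 1

The lower bound is Theorem 1 with $D\le(T+1)\log|\mathcal Y|$.

For the upper bound we use the minimum distance estimator of Yatracos (1985). Let $|M|=k=k_\varepsilon(F)$ with $\|F-F_M\|_\rho\le\varepsilon$. If $k=0$, output $F_M$. Otherwise consider the at most $N^k$ distinct relabellings of $F_M$. One of them is within $\varepsilon$ of $\sigma F$.

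Identify each response $G$ with the law $\rho\otimes G$ of $(y,z,y')$, so that $\|\cdot\|_\rho$ becomes total variation. For each ordered pair of candidates, fix an event that attains their distance. Draw $T$ independent queries from $\rho$, and choose the candidate whose largest discrepancy from the empirical law on these events is least.

If the empirical probabilities of all these events are accurate within $\varepsilon/2$, the triangle inequality bounds the error by $\varepsilon+2(\varepsilon+\varepsilon/2)=4\varepsilon$. This fails with probability at most $2N^{2k}e^{-T\varepsilon^2/2}$, which is at most $1/2$ for $T=\lceil6k\varepsilon^{-2}\log N\rceil$. ∎

## E Proof of Theorem 2

**Lemma E.1.** *Under Assumption 1, if $|S|\le N/2$ and $z,z'$ agree on $S$, then*

$$
|F_S(\cdot\mid y,z)-F_S(\cdot\mid y,z')|_{TV}\le2Lq\,\|h(z)-h(z')\|_1.
$$

*Proof.* Fix $y$ and $z^S$. Regard $F_S$ as a function of the counts $(n_a)_{a\in\mathcal Z}$ outside $S$. Take a uniform configuration with these counts, and change a uniformly chosen occurrence of $a$ to $a'$. The result is uniform given the new counts. By Assumption 1, this move changes $F_S$ by at most $L/n_a$. Applied to the reverse move, the same argument gives the bound $L/(n_{a'}+1)$.

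Let $e$ be a most frequent letter, so that $n_e\ge N/(2q)$. If $e\in\{a,a'\}$, the move costs at most $L/n_e$. Otherwise replace it by $e\to a'$ followed by $a\to e$, each of which costs at most $L/n_e$. Every move therefore costs at most $4Lq/N$, and $N\|h(z)-h(z')\|_1/2$ moves suffice. ∎

**Lemma E.2.** *Let Assumption 1 hold and put $s=k+K$. For large $N$ and a suitable $n=O(1+s\log N)$, with probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat F_S-F_S\|_\infty\le\varepsilon$ for all $|S|\le s$. The constants depend only on $s,\varepsilon,\delta,L,q,|\mathcal Y|$.*

*Proof.* The set $\mathcal N$ exists and can be chosen independently of $N$: mix $h$ with the uniform law at weight $\xi/4$, and take a $\xi/2$-net of these mixtures.

Let $z'\sim\nu(h(z))^{\otimes N}$ be conditioned to agree with $z$ on $S$. By exchangeability outside $S$, the answer to the query $(y,z')$ has law $\mathbb E\,F_S(\cdot\mid y,z')$. By Lemma E.1, its distance from $F_S(\cdot\mid y,z)$ is at most

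$$
2Lq\big(\xi+\sqrt{q/N}+2s/N\big)\le3\varepsilon/4
$$

for large $N$.

Each pattern on $S$ has probability at least $\alpha=(\xi/4q)^s$. So it occurs at least $\alpha n/2$ times in a batch, except with probability $e^{-\alpha n/8}$. Given these occurrences, the answers are i.i.d. By Hoeffding's inequality, their empirical law is within $\varepsilon/4$ of their true law, except with probability $2^{|\mathcal Y|}e^{-\alpha n\varepsilon^2/16}$. A union bound over the at most $|\mathcal Y||\mathcal N|(Nq+1)^s$ choices of batch, set and pattern completes the proof. ∎

Define $\operatorname{osc}(M')=\max_{|M''|\le k}\|F_{M'}-F_{M'\cup M''}\|_\infty$. On the event of Lemma E.2, the criterion in step 4 is within $2\varepsilon$ of $\operatorname{osc}$. Hence, if some $M'$ with $|M'|\le K$ has $\operatorname{osc}(M')\le\varepsilon$, then $\operatorname{osc}(\hat M)\le5\varepsilon$. In that case

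$$
\|\hat F-F_{\hat M\cup M}\|_\infty\le6\varepsilon\qquad\text{for all }|M|\le k. \tag{2}
$$

*Proof of Theorem 2.* Suppose that $\|F-F_M\|_\infty\le\varepsilon$ with $|M|\le k$, and take $K=k$ and $\delta=1/3$. For $S\supseteq M$ we have $F_S-F_M=(F-F_M)_S$, whose norm is at most $\varepsilon$. So $\operatorname{osc}(M)\le\varepsilon$ and $\|F_S-F\|_\infty\le2\varepsilon$. By (2), $\|\hat F-F\|_\infty\le8\varepsilon$. The algorithm uses $O(\log N)$ queries, and $O(1)$ queries if $k=0$. This proves both upper bounds.

Conversely, a learner for $\mathcal C_N$ succeeds on every relabelling of every member. Theorem 1 gives $k_{C\varepsilon}(\mathcal C_N)\le D/\log(N/D)$ with $D=T_\varepsilon(\mathcal C_N)\log|\mathcal Y|+\log2$, provided that $D\le cN$. This bound is $O(1)$ if $T_\varepsilon=O(\log N)$, and it is eventually less than $1$ if $T_\varepsilon=o(\log N)$. ∎

*Proof of Remark 2.* An estimate within $\varepsilon$ gives $2H^2\varepsilon$-optimal policies by Lemma F.1 below, whose proof covers the more general rewards.

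Conversely, suppose that one planner is $\varepsilon$-optimal for both $F$ and $F'$ on all tasks. Fix $y$, $z=(x,u)$ and $E\subseteq\mathcal Y$, and write $F(E\mid y,z)=s+\eta$ and $F'(E\mid y,z)=s-\eta$, with $\eta\ge0$ without loss of generality. Start at $(y,x)$ and pay a reward only at time $0$, namely $\mathbf 1_E(y_1)$ for the joint action $u$ and $s$ for any other.

If the planner chooses $u$ with probability $\alpha$, its losses are $(1-\alpha)\eta$ under $F$ and $\alpha\eta$ under $F'$. So $\eta\le2\varepsilon$ and $\|F-F'\|_\infty\le4\varepsilon$. Any response for which the planner is $\varepsilon$-optimal is therefore an estimate within $4\varepsilon$. ∎

## F Proof of Theorem 3

**Lemma F.1.** *For any policy $\pi$ and responses $G,G'$,*

$$
|J(\pi,G')-J(\pi,G)|\le H^2\,\mathbb E_{(y,z)\sim d}\,|G'(\cdot\mid y,z)-G(\cdot\mid y,z)|_{TV},
$$

*where $d=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}_{\pi,G}(y_t,z_t)$.*

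*Proof.* Run the two systems together, coupling their next global states maximally, until they first differ. The probability that this happens at transition $t$ is at most $\mathbb E_{\pi,G}|G'(\cdot\mid y_t,z_t)-G(\cdot\mid y_t,z_t)|_{TV}$. In that case the returns differ by at most $\gamma^tH$. Summing over $t$ gives the claim. ∎

Fix $M$ and $\sigma_0\in S_N$, and let $\tau$ be uniform in $\mathrm{Sym}(M^c)$. List $M^c$ as $i_1,i_2,\dots$ in order of nonincreasing $w_i$, and reveal $\tau(i_1),\tau(i_2),\dots$ in turn.

Condition on the first $l-1$ values, and consider two possible values $a,a'$ of $\tau(i_l)$. The map $\tau\mapsto\tau'=(a\,a')\circ\tau$ couples the two conditional laws. It changes $\tau$ only at $i_l$ and at one later index. By the choice of order,

$$
\|\sigma_0\tau F-\sigma_0\tau'F\|_\infty\le2w_{i_l}. \tag{3}
$$

**Lemma F.2.** *For a fixed policy $\pi$, let $\Delta_\pi(\tau)=H^{-2}|J(\pi,\sigma_0\tau F)-J(\pi,\sigma_0F_M)|$. Then, for all $\lambda>0$,*

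$$
\log\mathbb E\,e^{\lambda\Delta_\pi(\tau)}\le|\mathcal Y|+\lambda^2v(M)/2.
$$

*In particular, $\mathbb E\Delta_\pi(\tau)\le\sqrt{2v(M)|\mathcal Y|}$.*

*Proof.* Fix $(y,z)$ and $E\subseteq\mathcal Y$. The variable $(\sigma_0\tau F-\sigma_0F_M)(E\mid y,z)$ has mean zero. By (3), its $l$-th martingale difference lies conditionally in an interval of length $2w_{i_l}$. Hoeffding's lemma bounds its moment generating function by $e^{\lambda^2v(M)/2}$.

Total variation is a maximum over $E$, which costs a factor $2^{|\mathcal Y|}$. Now apply Lemma F.1 with $G=\sigma_0F_M$. The measure $d$ does not depend on $\tau$, so Jensen's inequality gives the first claim. The second follows by optimizing over $\lambda$. ∎

*Proof of part 1.* Condition on the learner's internal randomness and on $\sigma|_M$. Then $\sigma=\sigma_0\tau$ with $\sigma_0$ fixed and $\tau$ as above, and $\hat\pi$ is a function of the answers $O\in\mathcal Y^T$.

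We claim that the mutual information satisfies $I(\tau;O)\le I$. The bound $T\log|\mathcal Y|$ is immediate. For the other bound, note that laws $P,P'$ with entries at least $\kappa$ satisfy

$$
\mathrm{KL}(P\|P')\le\kappa^{-1}\|P-P'\|_2^2\le2\kappa^{-1}|P-P'|_{TV}^2.
$$

By (3) and the chain rule over the adaptive queries, the laws of $O$ under a coupled pair $\tau,\tau'$ have relative entropy at most $8Tw_{i_l}^2/\kappa$. By joint convexity, the same bound holds between the conditional laws of $O$ given $\tau(i_l)=a$ and given $\tau(i_l)=a'$. Convexity in the second argument then yields

$$
I\big(\tau(i_l);O\mid\tau(i_1),\dots,\tau(i_{l-1})\big)\le8Tw_{i_l}^2/\kappa.
$$

Summing over $l$ proves the claim.

Apply the Donsker–Varadhan inequality to the joint law of $(\tau,O)$ and the product of its marginals. With Lemma F.2, this gives

$$
\lambda\,\mathbb E\Delta_{\hat\pi}(\tau)\le I+|\mathcal Y|+\lambda^2v(M)/2.
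$$

Optimize over $\lambda$, use $J(\hat\pi,\sigma_0F_M)\le J^*(F_M)$, and remove the conditioning. ∎

*Proof of part 2.* We first verify the hypothesis of (2), which is trivial for $k=0$. For $k\ge1$, let $M'$ consist of the $K$ most influential agents, so that $w_i\le L/K$ outside $M'$. Let $|M''|\le k$. Take a uniform $\tau\in\mathrm{Sym}(M'^c)$ and delete the points of $M''\setminus M'$ from its cycles. The result is uniform in $\mathrm{Sym}((M'\cup M'')^c)$. It differs from $\tau$ at no more than $2k$ arguments, all outside $M'$. Hence $\operatorname{osc}(M')\le2kL/K\le\varepsilon$, and (2) holds with probability at least $1-\delta$.

On this event, fix $M$ with $|M|\le k$. Put $S=\hat M\cup M$ and $\beta=H^2\sqrt{2v(M)|\mathcal Y|}$. Let $\tau_0,\tau_1,\tau_2$ be independent and uniform in $\mathrm{Sym}(\hat M^c)$, $\mathrm{Sym}(S^c)$ and $\mathrm{Sym}(M^c)$, respectively. Then $\tau_0\tau_1$ has the law of $\tau_0$, and $\tau_2\tau_1$ has the law of $\tau_2$. Also $v(S)\le v(M)$ and $\tau_0\hat F=\hat F$.

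Let $\pi$ be the optimal policy computed for $\hat F$. By Lemma F.2, and then by Lemma F.1 and (2), the executed policy has value

$$
\mathbb E J(\pi,\tau_0\tau_1F)\ge\mathbb E J(\pi,\tau_0F_S)-\beta\ge J^*(\hat F)-6H^2\varepsilon-\beta\ge J^*(F_S)-12H^2\varepsilon-\beta.
$$

Let $\pi^*$ be optimal for $F_M$. Two more applications of Lemma F.2 give

$$
J^*(F_M)\le\mathbb E J(\pi^*,\tau_2\tau_1F)+\beta\le\mathbb E J(\pi^*,\tau_2F_S)+2\beta\le J^*(F_S)+2\beta.
$$

Combining the two displays proves the claim. ∎

## G Proof of Corollary 2

For part 1, let $M$ consist of the $k$ most influential agents, or of all agents if $k\ge N$. The error term in the first part of Theorem 3 is at most

$$
H^2\Big(L\sqrt{2|\mathcal Y|/k}+\frac{4L^2}{k}\sqrt{T/\kappa}\Big).
$$

This is at most $\varepsilon$ for a suitable $k=O(\varepsilon^{-2}+\sqrt T/\varepsilon)$. Thus $J^*(F_M)\ge J^*(F)-2\varepsilon$. By Lemma F.2, an optimal M3FC policy for $F_M$ loses at most a further $\varepsilon$ when it is executed on $F$ after a random relabelling of $M^c$.

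For part 2, we have $v(M)\le L^2/N$. The first part of Theorem 3 gives

$$
V_T(F)\le J^*(F_M)+O\big(N^{-1/2}+\sqrt T/N\big).
$$

Assumption 2 holds with the constant $L+|M|$. Since $T/\log N\to\infty$, the second part of Theorem 3 applies with $\varepsilon,\delta\to0$ sufficiently slowly, and gives the matching lower bound. ∎
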